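# Conduction below the pinning threshold in the discrete Hodgkin-Huxley model for myelinated nerves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual criterion for conduction block in the discrete Hodgkin-Huxley model is that the coupling $D$ lies below the pinning threshold $D_c$ of the fast system, with the slow variables frozen at rest. We determine how far this criterion holds under repeated firing. For monotone steady state curves and arbitrary stimuli in the physiological voltage range, two bounds are proved. Nothing propagates below a second threshold $D_*\le D_c$. Below $D_c$, a resting fiber is invaded at speed at most $O(\epsilon)$, where $\epsilon$ is the ratio of time scales. Both bounds are optimal in this class of models. We construct smooth models, with steep steady state curves and $D_*/D_c$ arbitrarily small, in which a single stimulus dies at the first node while its periodic repetition excites the whole semi-infinite fiber. This holds for small $\epsilon$ and all couplings between the thresholds, except for arbitrarily small relative margins. At these couplings the models also have exact wave trains with speed of order one, which their FitzHugh-Nagumo type reductions cannot reproduce.

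## I. INTRODUCTION

An impulse in a myelinated nerve advances only if each active node of Ranvier drives the next one past threshold. Weak coupling therefore blocks conduction. The simplest mathematical form of this effect is the pinning of wave fronts in discrete bistable equations [1–3].

The discrete Hodgkin-Huxley (HH) model has two fast and two slow variables at each node. Carpio [4] constructed its pulses and wave trains by matched asymptotic expansions. In that work, failure at weak coupling is characterized by the pinning threshold $D_c$ of the fast system, with the slow variables at their resting values. Further failure conditions were obtained by Carpio and Peral [5]. For FitzHugh-Nagumo (FHN) lattices, pulses have been constructed rigorously when the leading front is not pinned [6]. In the asymptotic theory for one slow variable, wave trains are slower than solitary pulses [7]. These results suggest that no signal crosses a fiber with $D<D_c$.

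However, an impulse changes the medium even when it dies. Facilitation at a nerve block and supernormal excitability are classical observations [8], and hyperpolarization is known to remove sodium inactivation [9]. The closest precedent for what follows is the "tracking waves" reported by Manz, Steinbock and coworkers in a chemical medium [10], where each pulse of a train travels farther than its predecessor. We know of no proof that such a process can continue indefinitely in an HH fiber.

Here we prove that it can. For suitable monotone gating curves and small $\epsilon$, the $j$-th impulse of a periodic train fires exactly the first $j$ nodes, although $D/D_c$ may be as small as we please. We also prove matching bounds on the coupling and on the invasion speed for general monotone gating curves. The examples have steep curves and are not fitted to experimental data.

The main difficulty is the length of the fiber. Tiny differences of speed between successive impulses could accumulate until the train loses its timing and fails. We exclude this by comparing the solution with its own translate by one period, using time shifts that vary from node to node. Absorbing errors into shifts is an idea from the stability theory of bistable fronts [11]. The full HH system has no comparison principle, and our shifts must change sign between the two edges of each impulse.

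Section II states the results. Section III builds the example and describes its impulses. Section IV proves that the timing persists and constructs exact wave trains. The general bounds are proved in Section V, and Section VI gives the conclusions. Appendix A relates our thresholds to pinned fronts. Appendices B and C contain the technical estimates.

## II. THE HODGKIN-HUXLEY MODEL UNDER REPEATED FIRING

### A. Dimensionless equations

We use the equations of [4], for $k\ge1$:

$$
\begin{aligned}
v_k'&=D(v_{k+1}-2v_k+v_{k-1})-I(v_k,m_k,n_k,h_k),\\
m_k'&=\Lambda_m(v_k)[m_\infty(v_k)-m_k],\\
n_k'&=\epsilon\Lambda_n(v_k)[n_\infty(v_k)-n_k],\\
h_k'&=\epsilon\lambda\Lambda_h(v_k)[h_\infty(v_k)-h_k],
\end{aligned}\tag{1}
$$

$$
I=g_Kn^4(v-V_K)+g_{Na}m^3h(v-1)+g_L(v-V_L).
$$

Set $f(v;n,h)=-I(v,m_\infty(v),n,h)$. We assume throughout:

- The conductances, $\lambda$ and the rates are positive, and $V_K\le V_L<1$. All coefficient functions are $C^1$.
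- The steady state curves take values in $[0,1]$. The curves $m_\infty,n_\infty$ are nondecreasing and $h_\infty$ is nonincreasing.
- There is a unique constant stationary state $(v^*,m^*,n^*,h^*)$, and it is stable. The source $f(\cdot\,;n^*,h^*)$ has exactly three zeros in $[V_K,1]$, all simple, with $V_K<v^*<\nu^{(2)}<\nu^{(3)}$.

The fiber is at rest at $t=0$. A *stimulus* is any measurable boundary voltage $v_0(t)\in[V_K,1]$. The solution exists globally in $\ell^\infty$, with voltages in $[V_K,1]$ and gates in $[0,1]$.

### B. Two critical couplings

In the spirit of [1], we express pinning through stationary supersolutions. A *barrier* for $(n,h,D)$ is a nonincreasing sequence with $U_0=1$ and $U_k=u\in(v^*,\nu^{(2)})$ for all $k\ge K$, for some $K$, such that

$$
D(U_{k+1}-2U_k+U_{k-1})+f(U_k;n,h)<0,\qquad k\ge1.\tag{2}
$$

A barrier stops the fronts of the frozen fast system. Conversely, a linearly stable pinned front of the resting fast system yields a barrier (Appendix A).

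Let $D_c(n,h)$ be the supremum of those $\hat D\ge0$ for which every $D\in(0,\hat D)$ has a barrier. Define

$$
D_c=D_c(n^*,h^*),\qquad D_*=D_c\big(n_\infty(V_K),h_\infty(V_K)\big).
$$

Since $f$ decreases with $n$ and increases with $h$, we have $D_*\le D_c$.

**Theorem 1.** *The following bounds hold for every stimulus and every $\epsilon>0$.*

*(a) If $D<D_*$, there are $K$ and $u<\nu^{(2)}$ such that $v_k(t)\le u$ for all $k\ge K$ and $t\ge0$.*

*(b) If $D<D_c$, there are $C,\kappa>0$ and $q\in(0,1)$ such that*

$$
|v_k(t)-v^*|\le Cq^{\,k-\epsilon t/\kappa}.
$$

*The constants do not depend on the stimulus or on $\epsilon$.*

Our main result shows that neither bound can be improved in this class. Below, a node *fires* when it starts an action potential, during which $v>\nu^{(2)}$ for a time of order $1/\epsilon$. The exact instant is defined in Section III.

**Theorem 2.** *Let $0<\delta<1/10$. There is a model satisfying the above assumptions, with $C^\infty$ steady state curves, $\Lambda_m=\Lambda_n=\Lambda_h=\lambda=1$ and $0<D_*<\delta D_c<\infty$, that has the following property. For every coupling with*

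$$
(1+\delta)D_*\le D\le(1-\delta)D_c\tag{3}
$$

*there are $d,T>0$ and a stimulus of finite duration such that, for all sufficiently small $\epsilon$:*

*(a) Applied once, the stimulus fires node 1 only, and the fiber returns to rest.*

*(b) Applied at the times $jP$, where $P=T/\epsilon$ and $j\ge1$, it generates a train whose $j$-th impulse fires the nodes $1,\dots,j$ and no others. The firing times $t_{j,k}$, with $t_{j,0}=jP$, satisfy*

$$
|t_{j,k}-t_{j,k-1}-d|\le\delta d,\qquad 1\le k\le j.
$$

*For each $k$, $t_{j,k}-jP$ converges as $j\to\infty$.*

*(c) On the lattice $k\in\mathbb Z$, system (1) has an exact wave train of temporal period $P$ and speed $c$, with $|1/c-d|\le\delta d$. Each node fires once per period.*

In (b), individual impulses travel at a speed of order one. Node $k$ fires for the first time at $t=k(T/\epsilon+O(1))$, which is the order allowed by Theorem 1(b). Also, $D_*$ cannot be replaced in Theorem 1(a) by any larger fixed multiple of $D_*$, or by any fixed positive multiple of $D_c$.

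### C. Failure of FitzHugh-Nagumo type reductions

The reduction examined in [4] sets $m=m_\infty(v)$ and $n+h=n^*+h^*$. More generally, let $h=\hat h(n)$ be any nonincreasing $C^1$ relation with $\hat h(n^*)=h^*$. On $k\in\mathbb Z$ this gives

$$
\begin{aligned}
v_k'&=D(v_{k+1}-2v_k+v_{k-1})+f(v_k;n_k,\hat h(n_k)),\\
n_k'&=\epsilon\Lambda_n(v_k)[n_\infty(v_k)-n_k].
\end{aligned}\tag{4}
$$

**Theorem 3.** *Let $D<D_c$, and let $u$ be the final value of a barrier for $(n^*,h^*,D)$. There are $C$ and $N$ such that the following holds for small $\epsilon$. If a periodic wave train of (4), with values in $[V_K,1]\times[0,1]$, exceeds $u$ somewhere and has $v_k\le u$ at $N$ consecutive nodes at some instant, then its speed satisfies $|c|\le C\epsilon$.*

The wave trains of Theorem 2(c) stay below such a level $u$ on stretches of order $1/\epsilon$ nodes. Thus the reductions, which [4] found to be quantitatively inaccurate, can miss fast waves altogether.

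## III. CONSTRUCTION OF THE IMPULSES

### A. Coefficient functions

Let $\chi(x)=0$ for $x\le0$, $\chi(x)=1$ for $x\ge1$, and $\chi(x)=[1+e^{1/x-1/(1-x)}]^{-1}$ in between. Put $h^*=\delta/2$. For small $\theta>0$, define

$$
\theta_1=(1-\tfrac\delta2)\theta,\quad \theta_2=(1-\tfrac\delta4)\theta,\quad \theta_3=\theta+\theta^2,\quad \beta=\theta^{7/4}.
$$

We take $g_{Na}=g_L=1$, $g_K=160$, $V_L=0$, $V_K=-1/10$, unit rates, $\lambda=1$ and

$$
m_\infty=\chi\Big(\frac{v-\theta}{\theta^2}\Big),\qquad
n_\infty=\chi\Big(\frac{v-\theta_1}{\theta_2-\theta_1}\Big),\qquad
h_\infty=h^*+(1-h^*)\chi\Big(-1-\frac v\beta\Big).
$$

In Sections III and IV and Appendices B and C, the constants $C,\kappa>0$ depend only on $\delta$. We choose $\theta$ small in terms of $\delta$, and then $\epsilon$ small in terms of $\theta$. With this convention, $o(1)$ refers to $\theta\to0$ and is uniform in $j$, $k$ and $t$.

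The stationary current equals $v$ for $v\le\theta_1$ and is positive for $v>\theta_1$. Hence $(0,0,0,h^*)$ is the only constant stationary state. It is stable, because the three curves are constant near $v=0$.

For $H\in\{h^*,1\}$, the frozen source is $f=-v+Hm_\infty^3(1-v)$. Outside $(\theta,\theta_3)$ its zeros are $0$ and $p=H/(1+H)$. At a zero inside that interval, $m_\infty^3=O(\theta)$. The inequality $\chi'\ge8\chi(1-\chi)$ then gives $f'\ge12/\theta-2>0$. So there is exactly one such zero, and it is simple.

If $D\le(1-C\theta)\theta/p$, the sequence $1,\ p+2D,\ \theta,\ \theta,\dots$ satisfies (2). Conversely, given a barrier, let $k$ be the last index with $U_k\ge\theta_3$. Then (2) implies

$$
U_k\ge\frac{H}{1+H+2D},\qquad U_{k+1}>\frac{DU_k}{1+2D}.
$$

For $D=(1+C\theta)\theta/p$ this forces $U_{k+1}\ge\theta_3$, a contradiction. Therefore

$$
D_*=2\theta(1+O(\theta)),\qquad D_c=\frac{\theta}{p^*}(1+O(\theta)),\qquad p^*=\frac{\delta}{2+\delta},\tag{5}
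$$

and $D_*<\delta D_c$. Fix $D$ satisfying (3). Then $\theta/D$ lies in a compact subset of $(0,1/2)$ that depends only on $\delta$.

Define $\Phi$ and $Y$, both zero for $r\le0$, by

$$
\Phi'=-\Phi+(1-e^{-r})^3(1-\Phi),\qquad Y'=-Y+\Phi.\tag{6}
$$

Differentiating these equations shows that $\Phi',Y'>0$ for $r>0$. Both functions tend to $1/2$. We set

$$
Y(d)=\theta/D,\qquad T=\tfrac38\ln(1/\theta).
$$

The stimulus follows $\Phi(r)$ for $0\le r\le2d$, decreases linearly to zero on $[2d,2d+1]$, and vanishes otherwise.

### B. One action potential

A node with input $J=v_{k-1}+v_{k+1}$ obeys

$$
v'=-Gv+a-b+DJ,\qquad a=m^3h,\quad b=16n^4,\quad G=1+2D+a+10b.\tag{7}
$$

Here $1\le G\le163$, so

$$
|v(t)|\le e^{-1/\epsilon}+\sup_{[t-1/\epsilon,\,t]}(a+b+D|J|).\tag{8}
$$

The node *fires* when $v$ reaches $\theta$. It *falls* when $v$ next returns to $\theta_2$, and only then can it fire again. Its *age* $S$ is $\epsilon$ times the time elapsed since it last fired. It is *ready* if

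$$
|v|\le\theta^{5/4},\qquad m\le\theta,\qquad n\le\theta^{1/3},\qquad h\ge h^*.
$$

It is *primed* if, in addition, $h\ge1-\theta^{1/3}$.

**Lemma 1.** *Let the node be ready at $t_0$, with measurable input $J\in[2V_K,2]$. For $0\le r\le3d/2$, suppose that $J(t_0+r)\ge\Phi(r)-2\theta^{1/4}$, and that $J(t_0+r)\le\Phi(r)+2\theta^{1/4}$ until the node fires. Then its evolution has four stages.*

1. *Leading edge. It fires transversally at $t_1=t_0+d+O(\theta^{1/4})$ and passes $\theta_3$ within a further time $O(\theta)$. If it was primed, $v(t_1+r)$ and $v'(t_1+r)$ differ from $\Phi(r)$ and $\Phi'(r)$ by $O(\theta^{1/3})$ on $[0,2d]$.*

2. *Top. There is $S_0\in[\kappa,\ln2]$ such that $v$ then exceeds $\theta_3$ up to age $S_0-C\theta$, and the node falls at a time $t_2$ of age $S_0+O(\theta)$. If it was primed, $S_0>1/2+\kappa$. In this stage $v\le h(t_1)/(1+h(t_1))+2D$.*

3. *Trailing edge. We have $v<\theta$ on $[t_2,t_2+1]$, and $v\le-\kappa$ from $t_2+1$ to age 3.*

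4. *Tail. From age 3 up to age $T+2$, $v\le-2\beta$ as long as $J\le2\theta$. Meanwhile $m\le e^{-(t-t_2)}$, $n\le e^{1-S}$ and $1-h\le e^{1-S}$.*

The proof is in Appendix B.

### C. Advance by one node per stimulus

The first spike of a node has height at most $p^*+o(1)$, too low to fire its neighbor. Its tail keeps the node hyperpolarized and drives $h$ toward 1. The next spike has height close to $1/2$ and does fire the neighbor.

To make this precise, apply the periodic stimulus. Let $t^*$ be the supremum of the times up to which no node has fired again at an age below $T-1$ or attained an age above $T+1$.

**Lemma 2.** *Up to time $t^*$, the firings are exactly those obtained from Lemma 1 at node $k$ with $t_0=t_{j,k-1}$, for $j\ge k\ge1$. In particular,*

$$
t_{j,k}=t_{j,k-1}+d+O(\theta^{1/4}).\tag{9}
$$

*The node is primed if $j>k$, and has $h=h^*+o(1)$ if $j=k$.*

*Proof.* We use induction over the firings in chronological order. Node 1 is at rest at $t_{1,0}$.

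Consider a node $k\ge2$ before $t_{k,k-1}$. Its upstream neighbor has fired at most once, so $v_{k-1}\le p^*+o(1)$. Also $v_{k+1}<\theta$. By (3), (5) and (7),

$$
v_k\le D(p^*+o(1))\le(1-\delta+o(1))\theta<\theta_1.\tag{10}
$$

Thus $m_k=n_k=0$, $|v_k|\le2D$, and the node does not fire. Let $S\ge5$ be the age of node $k-1$. Two applications of (8) give

$$
|v_{k-1}|\le C(e^{-4S}+\theta),\qquad |v_k|\le C\theta(e^{-4S}+\theta).
$$

The last bound is below $\beta$ for $S\ge T/2+C$. At $t_{k,k-1}$ we have $S\ge T-1$. Hence $|v_k|\le C\theta^2$ and $h_k-h^*\le Ce^{-T/2}$, and the node is ready.

Now suppose that node $k$ has fired impulse $j-1$. By the time its age is 3, both neighbors are below $\theta$. Node $k+1$ is not due to fire again before node $k$. So $J\le2\theta$ until $t_{j,k-1}$, and the node stays in its tail. Its age is then at least $T-2$, which gives $n_k,\,1-h_k\le C\theta^{3/8}$. Estimate (8) gives first $|v_{k\pm1}|\le C\theta$ over the preceding time $1/\epsilon$, and then $|v_k|\le C\theta^{3/2}$. The node is primed.

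In both cases, $v_{k-1}(t_0+r)=\Phi(r)+O(\theta^{1/3})$ on $[0,3d/2]$, because node $k-1$ is primed or is the boundary. On this interval $v_{k+1}\ge-C\theta$, and $v_{k+1}<\theta$ until node $k$ fires. Lemma 1 therefore applies. ∎

With a single stimulus, (10) holds forever for all $k\ge2$. After age 3, node 1 has exponentially small $m_1$ and input at most $\theta$, so it stays below $\theta_1$. Then $m_1,n_1\to0$. The maximum principle gives $\sup_k|v_k|\to0$, and thus $h_k\to h^*$. This proves Theorem 2(a).

## IV. CONSTRUCTION OF WAVE TRAINS

### A. Persistence of the timing

The errors in (9) could add up along the fiber. To prove $t^*=\infty$, we show that consecutive impulses become exponentially alike behind the last node reached.

For $j>k\ge1$, *cycle $j$* of node $k$ runs from $t_{j-1,k}+3/\epsilon$ to $t_{j,k}+3/\epsilon$. The first cycle, $j=k+1$, starts instead at $t_{k,k}+T/(2\epsilon)$. From that moment the node is called *tracked*. On cycle $j$ we use

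$$
w=w_{j,k}=w_0e^{-\gamma\epsilon(j-k)},\qquad
\sigma=\sigma_{j,k}=B\sum_{i=1}^kw_{j,i},
$$

where $w_0=\theta^{1/8}$, $\gamma=25B$ and $B\ge1$ is a constant. Summing the geometric series gives $\epsilon\sigma\le2w/25$.

Define a continuous shift $\tau_k(t)$ as follows. It equals $\sigma_{j,k}$ from the start of the cycle until age $1/10$ after $t_{j,k}$. It equals $-w/\epsilon$ for ages in $[1/5,2]$, and $\sigma_{j+1,k}$ at age 3. It is linear on the two remaining intervals. Thus $|\tau_k|\le w/\epsilon$ and $|\tau_k'|\le11w$.

For each sign $s=\pm1$, compare the states of node $k$ at the times $t$ and $t+P+s\tau_k(t)$. The shifted state is called the *upper copy* if $s=1$ and the *lower copy* if $s=-1$. The state at time $t$ is the other copy. We mark them by upper and lower bars, so that

$$
y_k=\overline v-\underline v=s\,[v_k(t+P+s\tau_k(t))-v_k(t)].
$$

**Lemma 3.** *There are constants $A,B$, depending only on $\delta$, such that for every tracked node, both signs and $t\le t^*-P-w_0/\epsilon$,*

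$$
\overline v-\underline v>-Aw,\tag{11}
$$

$$
\overline v>\min(\underline v,\theta_3)\quad\text{from the firing of the lower copy to its fall, endpoints included.}\tag{12}
$$

The proof is in Appendix C. We now deduce Theorem 2(b).

Put $\Delta_{j,k}=t_{j+1,k}-t_{j,k}-P$ and $\mu_{j,k}=\min(t_{j+1,k},\,t_{j,k}+P)$. In this minimum, a firing that has not occurred by $t^*$ counts as infinite. We claim that

$$
|\Delta_{j,k}|\le\sigma_{j,k}\qquad\text{if } j>k\ge1\text{ and }\mu_{j,k}\le t^*-2w_0/\epsilon.\tag{13}
$$

If the minimum is $t_{j,k}+P$, apply (12) with $s=1$ at $t=t_{j,k}$. It gives $0\le\Delta_{j,k}<\sigma$. Otherwise, apply it with $s=-1$ at $t=t_{j+1,k}-P+\sigma$. It gives $-\sigma<\Delta_{j,k}\le0$.

Suppose $t^*<\infty$. At that time some node $k$, which last fired impulse $j$, either fires at an age at most $T-1$ or has age $T+1$. In both cases $\mu_{j,k}\le t^*$. Let

$$
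R=\lceil4w_0/(\epsilon d)\rceil,\qquad k'=\max(k-R,0).
$$

If $k'=0$, then $\Delta_{j,k'}=0$. If $k'>0$, then (9) gives $\mu_{j,k'}\le t^*-Rd/2$, and (13) gives $|\Delta_{j,k'}|\le w_0/\epsilon$. Follow both impulses from $k'$ to $k$ by means of (9). Impulse $j+1$ reaches node $k$ with

$$
|\Delta_{j,k}|\le w_0/\epsilon+CR\theta^{1/4}<1/(2\epsilon).
$$

This contradicts either alternative, so $t^*=\infty$.

Lemma 2 now holds for all times. By (13), $\sum_j|\Delta_{j,k}|<\infty$ for each $k$. This proves Theorem 2(b).

### B. An exact traveling wave

Let $\mathcal K$ consist of the triples $(V,\ell,X)$ in which $X$ is a primed state, $\ell\in[0.9d,1.1d]$, and $V:[0,P]\to[V_K,1]$ has total variation at most $200P+4$ and satisfies, almost everywhere,

$$
|V-\Phi|\le\theta^{1/4}\text{ on }[0,2d],\qquad
V\le\theta\text{ on }[1/\epsilon,P],\qquad
V\ge-\theta^{1/2}\text{ on }[P-2/\epsilon,P].
$$

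With the $L^1$ topology for $V$, this set is nonempty, convex and compact.

Extend $V$ periodically. Solve the equations of one node on $[0,P]$, starting from $X$, with input $J(t)=V(t)+V(t-2\ell)$. Lemma 1 applies with $t_0=0$. Let $\hat\ell$ be the firing time, $\hat X$ the state at time $P$, and

$$
\hat V(r)=v\big((\hat\ell+r)\bmod P\big).
$$

We have $J\le2\theta$ on $[2/\epsilon,P]$ and $|J|\le2\theta^{1/2}$ on $[P-1/\epsilon,P]$. Lemma 1 and (8) show that $\hat X$ is primed. Together with $|v'|\le200$, they also give all the conditions on $\hat V$ and $\hat\ell$.

The resulting map of $\mathcal K$ into itself is continuous. Indeed, solutions depend continuously on inputs in $L^1$, translations are continuous in $L^1$, and the firing is transversal. By Schauder's theorem the map has a fixed point.

The corresponding solution is $P$-periodic and has $J(t)=v(t+\ell)+v(t-\ell)$. Hence $v_k(t)=v(t-k\ell)$, with the gates translated in the same way, solves (1) on $\mathbb Z$. Its speed is $1/\ell$, where $\ell=d+O(\theta^{1/4})$. This proves Theorem 2(c).

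## V. PROPAGATION FAILURE

We return to general coefficients. Constants may now depend on the model and on $D$.

### A. Arbitrary stimuli

Since $v_k\ge V_K$, we always have $n_k\ge n_\infty(V_K)$ and $h_k\le h_\infty(V_K)$. If $D<D_*$, let $U$ be a barrier for these values. The current $I$ increases with $n$ and decreases with $m$ and $h$. By (2), the vector field points inward on the faces of the region

$$
v_k\le U_k,\qquad m_k\le m_\infty(U_k).
$$

This region is therefore invariant, which proves Theorem 1(a).

For (b), take a barrier for $f=f(\cdot\,;n^*,h^*)$. On $[V_K,u]$, $f$ has the sign of $v^*-v$, and $|f(v)|\ge\kappa_1|v-v^*|$ for some $\kappa_1>0$. Choose $q<1$ with $D(1-q)^2/q\le\kappa_1/2$. Set

$$
W_k^-=v^*-(v^*-V_K)q^k,\qquad
W_k^+=\begin{cases}U_k,&k\le K,\\ v^*+(u-v^*)q^{k-K},&k\ge K.\end{cases}
$$

For some $\kappa_2>0$ and all $k\ge1$,

$$
\pm\big[D(W^\pm_{k+1}-2W^\pm_k+W^\pm_{k-1})+f(W_k^\pm)\big]\le-\kappa_2q^k.
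$$

Put $E_k=|n_k-n^*|+|h_k-h^*|$. There is thus an $\eta>0$ such that the region

$$
W_k^-\le v_k\le W_k^+,\qquad m_\infty(W_k^-)\le m_k\le m_\infty(W_k^+)\tag{14}
$$

is invariant as long as $E_k\le\eta q^k$ for all $k$. Inside it, $|v_k-v^*|\le Cq^k$, so $E_k$ grows at a rate at most $C_1\epsilon q^k$.

Suppose that (14) and $E_k\le\eta q^{k+1}$ hold at some instant, as they do initially. Then (14) and $E_k\le\eta q^k$ persist for a time $\kappa/\epsilon$, with $\kappa=\eta(1-q)/C_1$. At the end of this time, relabel node $k+1$ as $k$ and regard the old node 1 as the stimulus. Since $W^+$ is nonincreasing and $W^-$ is nondecreasing, the starting conditions hold again.

During the $i$-th interval, counted from $i=0$, we obtain $|v_k-v^*|\le Cq^{k-i}$ in the original labels. This proves Theorem 1(b). ∎

### B. Reduced models

Keep $U$, $q$ and $\kappa_1$ as above. Choose $\eta>0$ so that (2) holds for $(n,\hat h(n))$ whenever $n\in[0,1]$ and $n\ge n^*-\eta$. Consider a wave train as in Theorem 3, and suppose that $|c|>C\epsilon$.

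We first show that $n>n^*-\eta$ everywhere. Otherwise $n_0(t)$ attains a minimum $n_0(t_0)\le n^*-\eta$. The traveling wave structure gives

$$
|n_k'|\le\epsilon\max\Lambda_n,\qquad |n_{k+1}-n_k|\le\epsilon\max\Lambda_n/|c|.
$$

Given an integer $R$, take $C$ large and $\epsilon$ small. Then $n_k(t)\le n^*$ for $|k|\le R$ and $t_0-R\le t\le t_0$. In this set the source in (4) is at least $\kappa_1(v^*-v_k)$ whenever $v_k\le v^*$. The maximum principle gives

$$
v^*-v_k(t)\le(v^*-V_K)\big(q^{R-k}+q^{R+k}+e^{-\kappa_1(t-t_0+R)}\big).
$$

For $R$ large, this implies $n_\infty(v_0(t_0))\ge n^*-\eta/2$. Then $n_0'(t_0)>0$, which is impossible at a minimum.

It follows that the reflected barrier $U_{\min(k,\,2K+2-k)}$ is a supersolution of the voltage equation for $1\le k\le2K+1$, with boundary values 1. Take $N=2K+1$ and place it over the $N$ nodes with $v_k\le u$. The central node never exceeds $u$ afterwards. By periodicity the whole wave satisfies $v\le u$, a contradiction. This proves Theorem 3. ∎

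## VI. CONCLUSION

For monotone gating curves, pinning of the resting front limits the speed of invasion to $O(\epsilon)$. Complete block under every stimulus is guaranteed below $D_*$, the pinning threshold with the slow gates at their fully hyperpolarized values. Our examples conduct periodic trains over almost the whole interval between the two thresholds. They have two time scales, equal constant rates for $n$ and $h$, and a unique stable rest state.

The bounds are optimal over the class of models. We do not claim that each model conducts down to its own $D_*$. Our construction uses an inactivation curve that rises steeply just below rest, and we have not determined whether the frog coefficients of [4] produce the effect.

## APPENDIX A: BARRIERS AND PINNED FRONTS

This observation connects our definition of $D_c$ with [4]. It is not used in the proofs.

Let $Z_k\in[v^*,\nu^{(3)}]$ be a stationary front from $\nu^{(3)}$ to $v^*$ for $f=f(\cdot\,;n^*,h^*)$. Suppose that the operator

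$$
(\mathcal L\psi)_k=D(\psi_{k+1}-2\psi_k+\psi_{k-1})+f'(Z_k)\psi_k
$$

is negative definite on $\ell^2$. The Green function of $-\mathcal L$ is positive and decays exponentially. So $\psi=-\mathcal L^{-1}1$ is bounded and positive, with positive limits at both ends.

For small $\eta$, $Z+\eta\psi$ satisfies (2) on $\mathbb Z$ with margin $\eta/2$. We may therefore replace its far tails by their limits. The left limit $u_+$ exceeds $\nu^{(3)}$, and $f<0$ on $[u_+,1]$. Far to the left, replace $u_+$ by $\min\{1,u_++\eta'(k_0-k)^2\}$ for $k\le k_0$, with $\eta'$ small. Taking running minima preserves (2) and makes the sequence nonincreasing. After relabeling, it is a barrier.

## APPENDIX B: ESTIMATES FOR ONE NODE

We prove Lemma 1.

*Leading edge.* Until the firing, $a\le\theta^3$ and $b=O(\theta^{4/3})$. Hence $z(r)=v(t_0+r)/D$ satisfies

$$
z'=-z+\Phi+O(\theta^{1/4}),\qquad z(0)=O(\theta^{1/4}).
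$$

Thus $z=Y+O(\theta^{1/4})$, which gives $t_1$. From $t_1$ to $t_0+3d/2$, whenever $\theta\le v\le\theta_3$,

$$
v'\ge D[\Phi(d)-Y(d)-o(1)]\ge\kappa\theta.
$$

So $v$ passes $\theta_3$ in a time $O(\theta)$ and stays above it until $t_0+3d/2$. As long as it stays there, $m=1-e^{-(t-t_1)}+O(\theta)$.

At $v=\theta_3$, equation (7) gives $v'\ge a-b-C\theta$. From $t_0+3d/2$ to $t_1+2\ln(1/\theta)$ we have $a\ge\kappa$ and $b=o(1)$, so $v$ remains above $\theta_3$. For a primed node, (7) and the equation for $\Phi$ differ by $O(\theta^{1/3})$ on $[t_1,t_1+2d]$. Gronwall's inequality completes stage 1.

*Top.* Between firing and fall,

$$
1-n=(1-n(t_1))e^{-S},\qquad h-h^*=(h(t_1)-h^*)e^{-S}.\tag{B1}
$$

Along these curves $h-b$ decreases. It vanishes at some $S_0\in[\kappa,\ln2]$, with slope at most $-\kappa$ nearby. For a primed node $S_0>1/2+\kappa$, because $e^{-1/2}>16(1-e^{-1/2})^4$.

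After the initial interval just treated, $a=h+O(\theta)$ while $v\ge\theta_3$. Hence $v$ cannot return to $\theta_3$ before age $S_0-C\theta$. After age $S_0+C\theta$ we have $a-b+DJ\le0$, so $v'\le-v$ until the fall. This locates $t_2$ and gives $b(t_2)\ge h^*/2$. The bound on the height follows from $v'\le-v+h(t_1)(1-v)+2D$.

*Trailing edge.* The voltage reaches $\theta_2$ from above, so $a(t_2)\le b(t_2)+C\theta$. Put $r=t-t_2$. While $v<\theta$,

$$
a\le a(t_2)e^{-2r},\qquad b\ge b(t_2)e^{-4\epsilon r},
$$

since $m'=-m$ and $h'/h\le\epsilon/h^*$. Consequently

$$
a-b+DJ\le C\theta-\kappa\min(r,1),\qquad 0\le r\le3/\epsilon.
$$

The positive part of the right side has integral $O(\theta^2)$. By (7), $v\le\theta_2+C\theta^2<\theta$, so these estimates persist. Variation of constants with $1\le G\le163$ then gives $v\le-\kappa$ for $r\ge1$.

*Tail.* Up to age $T+2$ we have $b\ge\kappa e^{-4T}=\kappa\theta^{3/2}$, while $a$ is exponentially small in $1/\epsilon$. If $J\le2\theta$, then at $v=-2\beta$,

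$$
v'\le C\theta^{7/4}-\kappa\theta^{3/2}<0.
$$

Thus $v$ stays below $-2\beta$. The gates relax exponentially to $(m,n,h)=(0,0,1)$, starting before age 1. ∎

## APPENDIX C: COMPARISON OF CONSECUTIVE IMPULSES

We prove Lemma 3. All states considered are taken at times at most $t^*$, so Lemmas 1 and 2 apply to them.

When a node becomes tracked, both copies have age $T/2+O(1)$. Their voltages and slow gates differ by $O(\theta^{3/16})=o(w)$, and both values of $m$ are below $e^{-1/\epsilon}$.

Assume that (11) and (12) hold, for all tracked nodes and both signs, before a time $\hat t$. We show that they hold at $\hat t$, and that (11) holds with $A/2$ in place of $A$. Only finitely many nodes are tracked at any time, so the lemma follows by continuity.

By (12), the upper copy fires before the lower one. It cannot fire more than $2\sigma$ earlier, since (12) for the opposite sign would then have failed already. Hence, once both have fired, their ages differ by $O(w)$. In particular, whenever $\tau_k'\ne0$, both copies are well inside the top, or both have fallen long before.

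### 1. The gates

Condition (12) implies $m_\infty(\overline v)\ge m_\infty(\underline v)$ at all times. Where $\tau_k'\neq0$, both copies have $|m'|\le e^{-1/(20\epsilon)}$. Integrating the equation for the difference gives

$$
\overline m-\underline m\ge-\epsilon w.\tag{C1}
$$

Let $x$ stand for $n$ or $-h$, so that its steady state curve $x_\infty$ is nondecreasing. Between the firing and the fall of the lower copy, (12) gives $\overline v>\theta_2$. At all other times $\underline v\le-2\beta$, except on a set $\mathcal E$ of length at most $d+2$ per cycle. Thus $x_\infty(\overline v)\ge x_\infty(\underline v)$ outside $\mathcal E$. Using (11) on $\mathcal E$, we find

$$
(\overline x-\underline x)'\ge-\epsilon(\overline x-\underline x)-\epsilon|\tau_k'|-\epsilon\,\mathrm{Lip}(x_\infty)Aw\,\mathbf 1_{\mathcal E}.
$$

Over a cycle, $\epsilon|\tau_k'|$ has integral at most $3w$. The last term has integral $o(w)$, because $\epsilon$ is chosen after $\theta$. From the start of the cycle to $t_{j,k}$, earlier errors are damped by a factor at most $e^{1-T/2}$.

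Induction over cycles gives $\overline x-\underline x\ge-4w$ always, and $\overline x-\underline x\ge-o(w)$ at $t_a=t_{j,k}+1/(10\epsilon)$. Combining the two signs and using $|x'|\le\epsilon$, we obtain

$$
|\overline x-\underline x|\le6w,\qquad
|x_k(t_a+P)-x_k(t_a)|\le\epsilon\sigma+o(w)\le w/10.\tag{C2}
$$

### 2. The voltage

Subtracting the two copies of (7) gives

$$
\begin{aligned}
y_k'={}&-\overline G\,y_k+D(\overline J-\underline J)+(\overline a-\underline a)(1-\underline v)\\
&-(\overline b-\underline b)(1+10\underline v)+\tau_k'\,v_k'(t+P+s\tau_k).
\end{aligned}\tag{C3}
$$

A tracked neighbor $i=k\pm1$ contributes to $\overline J-\underline J$ the amount

$$
y_i+s\,[v_i(t+P+s\tau_k)-v_i(t+P+s\tau_i)].\tag{C4}
$$

Here $y_i\ge-2Aw$. The definition of the shifts and (9) give $|\tau_i-\tau_k|\le C\gamma w$. So (C4) is at least $-(2A+C\gamma)w$.

The boundary contributes $O(Bw)$ when $\tau_1=\sigma_{j,1}$, and zero otherwise. If node $k+1$ is not yet tracked, it contributes at least $-2$, and then $j\le k+2$, so $w\ge w_0/2\gg D$. In every case,

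$$
D(\overline J-\underline J)\ge-o(w).\tag{C5}
$$

By (C1) and (C2),

$$
\overline a-\underline a\ge-3\epsilon w-6\underline m^3w,\qquad
|\overline b-\underline b|\le384\max(\overline n,\underline n)^3w.\tag{C6}
$$

Since $|\tau_k'|\le11w$ and $|v_k'|\le200$, equation (C3) yields $y_k'\ge-\overline Gy_k-C_0w$. The constant $C_0\ge1$ is absolute, and in particular independent of $A$ and $B$. The weight changes only by a factor $e^{-\gamma\epsilon}$ per cycle, so $y_k>-2C_0w$. We take $A=4C_0$.

### 3. Order at the leading edge

Suppose that (12) fails at $\hat t$, when the lower copy has age at most $2/5$. Then $y_k(\hat t)\le0$ and $\overline v\le\theta_3$.

If the upper copy has fired, its age is below $1/2$. Since it is primed, it cannot yet have passed $\theta_3$. It follows from (12) at earlier times that $\hat t$ is within $O(\theta)$ of the firing of the lower copy.

On $[\hat t-1/\epsilon,\hat t]$, the shifts of node $k$ and its tracked neighbors have their constant values $\sigma_{j,i}$. Both copies have $m=O(\theta)$ and $n=O(\theta^{3/8})$. Hence $\overline G=1+o(1)$. By (C6), the gate terms in (C3) are at least $-C\theta^{9/8}w=-o(Dw)$.

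The downstream neighbor has not yet fired the impulses being compared, so its voltage and derivative are $O(\theta)$. It contributes at least $-2Aw-o(w)$ to $\overline J-\underline J$, whether or not it is tracked.

The upstream neighbor supplies a gain. Formula (C4) also covers $k=1$, with $y_0=\tau_0=0$. Put

$$
\xi=\hat t+P+s\sigma_{j,k}-t_{j+1,k-1}.
$$

We claim that $\xi=d+o(1)$. For $s=-1$ this follows from (9). For $s=1$, (11) at node $k-1$ shows that its shifted voltage is at least $\Phi(d)-o(1)$, so it has fired impulse $j+1$. Since the upper copy of node $k$ has not passed $\theta_3$, we have $\xi\le d+o(1)$. Stage 1 of Lemma 1 now gives $\Phi(\xi)\ge\Phi(d)-o(1)$, which proves the claim.

On the shifted time interval, $v_{k-1}'(t)=\Phi'(t-t_{j+1,k-1})+o(1)$. Moreover $\tau_k-\tau_{k-1}=Bw$. At time $\hat t-r$, the upstream contribution (C4) is therefore at least

$$
w\,[B\Phi'(d-r)-2A-o(1)].
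$$

Integrate (C3) over the interval. The initial value contributes at least $-Awe^{-1/\epsilon}$, and $\int_0^\infty e^{-r}\Phi'(d-r)\,dr=Y'(d)$. We obtain

$$
y_k(\hat t)\ge Dw\,[BY'(d)-4A-o(1)].
$$

Choose $B$ so that $BY'(d)\ge5A$ throughout the range (3). Then $y_k(\hat t)>0$, a contradiction.

### 4. Order at the trailing edge

Suppose instead that (12) fails when the lower copy has age greater than $2/5$. Neither copy has fallen before $\hat t$, so both obey (B1). From $t_{j,k}+1/(5\epsilon)$ to $\hat t$, the shift is $-w/\epsilon$.

Let $z$ denote $1-n$ or $h-h^*$. Then $z'=-\epsilon z$. Its values at $t_a$ and $t_a+P$ exceed $0.85$, and by (C2) they differ by at most $w/10$. The shift multiplies the ratio $\overline z/\underline z$ by $e^w$. Hence, on this interval,

$$
\overline z-\underline z\ge e^{-1}(0.85-0.1-o(1))w\ge w/4.
$$

Thus $\overline h\ge\underline h$ and $\underline n-\overline n\ge w/4$, with $\overline n\ge1/10$. It follows that $\overline a-\underline a\ge-3\epsilon w$ and $\underline b-\overline b\ge\kappa w$. Now (C3) and (C5) give

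$$
y_k'\ge-\overline Gy_k+\kappa w/2.
$$

Starting from $y_k>-Aw$, the difference becomes positive within a time $O(1)$ and stays positive. The interval has length at least $1/(6\epsilon)$, so $y_k(\hat t)>0$. This contradiction completes the proof. ∎
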